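# Uniform Block-Sparse Phase Retrieval: The Limits of Support Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive reweighted amplitude flow (CRAF) recovers a fixed signal with $k$ nonzero blocks of comparable norm, among $N$ blocks of length $B$, from $k^2B$ real Gaussian magnitudes up to a logarithmic factor. This paper determines the number $m$ of measurements at which its guarantee holds for all such signals at once. Let $K=k(B+\log N)$ and $N\ge\max\{k^2,2k\}$. With $m\ge CK^2$, CRAF with its default parameters converges linearly on every $k$-block-sparse signal, with high probability. For $K\le m\le cK^2$, most sensing matrices admit a signal with equal block norms on which CRAF selects only wrong blocks. If also $B\gtrsim\log N$ and $m\gtrsim kB\log(kB)+\log^4N$, the iterates stay orthogonal to such a signal for $e^{cB}$ steps.

Other weights do not remove the factor $B^2$. Any screening rule that reads the sensing vectors only through products of entries within groups of $g$ coordinates, with $g$ dividing $B$, needs $m\gtrsim k^2B^2/g$. This holds with unlimited computation, provided that $kB/g\gtrsim\log^5(2kB)$ and that magnitudes are rounded to at most $e^{kB/(16g)}$ levels. For $B\ge\log N$, a rule built from CRAF's own signed weights attains this bound.

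## I. Introduction

Phase retrieval asks for a vector given only the magnitudes of its linear measurements, as happens when an optical detector records intensity alone [1]. For Gaussian measurements, provable solvers include semidefinite lifting [2], alternating minimization [3], Wirtinger flow [4], and amplitude flow [5].

When the signal is sparse, most fast solvers begin by *screening*. They estimate the support from the diagonal of a weighted covariance matrix, compute an eigenvector on that support, and then refine it [3], [6], [7]. This takes $O(s^2\log n)$ measurements for an $s$-sparse vector in $\mathbb R^n$. If the nonzero entries fill $k$ blocks of length $B$, pooling the diagonal over blocks saves a factor $B$. Jagatap and Hegde showed this for Block CoPRAM [8]. Zhang, Wang, Giannakis, and Chen obtained the same saving for CRAF [9], which adds a spectral step with weights of both signs and a reweighted refinement. Xu and Eldar have since optimized the weights used in diagonal screening [10].

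These guarantees fix the signal before the matrix is drawn. A sensing device is built once, so one would like a *uniform* guarantee, under which one matrix serves every signal. With linear measurements, block sparsity keeps its advantage under this requirement [11]. The same is true of uniqueness in phase retrieval, for which $O(k(B+\log N))$ measurements suffice [12].

Uniform guarantees for efficient methods include a semidefinite program using $O(s^2\log n)$ measurements [13], one-bit phase retrieval [14], and a method with diagonal screening that uses $\tilde O(s^3)$ measurements and also handles approximate sparsity [15]. Known lower bounds near $s^2$ concern convex relaxations [16], [17] or rest on hardness conjectures [18]. They do not separate uniform from fixed-signal recovery. The closest separation of that kind is in [19], for $\ell_\infty$ recovery from linear measurements with adaptively chosen noise.

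This paper shows that the factor $B$ saved in [8], [9] cannot be kept in a uniform guarantee based on their screening step, even without noise. For $N\ge k^2$, the uniform version of CRAF's guarantee has threshold of order $k^2(B+\log N)^2$, the square of the number that suffices for uniqueness. For long blocks, and $m$ at least slightly above $kB$, the refinement does not repair the failure within exponentially many steps.

The loss is then traced to the information that screening discards. Under mild conditions on sparsity and precision, a signal can be chosen so that everything a diagonal rule sees is almost independent of the support. Reading diagonal submatrices of width $g$ lowers the requirement to order $k^2B^2/g$ when $B\ge\log N$, and under the same conditions this is optimal. None of these results contradicts the fixed-signal theorems of [8], [9].

Section II sets up the problem, and Section III states the results. Section IV contains the proofs, and Section V lists open questions. Supporting estimates are proved in the Appendix.

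Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{L^p}$ is the $L^p$ norm of a random variable, and $\lambda_1$ is the largest eigenvalue. A set of blocks is identified with its coordinates, and subscripts denote restriction. The constants $c,C>0$ are absolute, while $c_\epsilon,C_\epsilon$ depend only on $\epsilon$. All may change from line to line.

## II. Uniform Compressive Phase Retrieval

Split the $n=NB$ coordinates into blocks $\mathcal B_1,\dots,\mathcal B_N$ of length $B$. Let $\mathcal M_k$ be the set of vectors with at most $k$ nonzero blocks. Assume $N\ge2k$, and put
$$s:=kB,\qquad K:=k(B+\log N).$$
The rows $a_1,\dots,a_m$ of $A$ are independent $\mathcal N(0,I_n)$ vectors. The data are $\psi_i=|a_i^\top x|$, where $x\in\mathcal M_k$. Write $\hat r^2:=m^{-1}\sum_i\psi_i^2$.

With the default parameters of [9], CRAF has three steps.

1. *Screening.* Let $\hat{\mathcal S}$ consist of the $k$ blocks with the largest scores
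$$\zeta_b:=\sum_{j\in\mathcal B_b}\Big(\frac1m\sum_{i=1}^m\psi_i^2a_{ij}^2\Big)^2.\tag{1}$$

2. *Spectral step.* With $\mathcal I^-:=\{i:\psi_i^2\le\hat r^2/2\}$ and $\mathcal I^+:=\{i:\psi_i^2\ge\hat r^2/2\}$, define
$$Y:=\frac1{|\mathcal I^+|}\sum_{i\in\mathcal I^+}a_ia_i^\top-\frac3{|\mathcal I^-|}\sum_{i\in\mathcal I^-}a_ia_i^\top,\tag{2}$$
omitting an empty sum. Let $z^0$ be a principal eigenvector of $Y_{\hat{\mathcal S}\hat{\mathcal S}}$ of norm $\hat r$, padded with zeros.

3. *Refinement.* Iterate
$$z^{t+1}=\mathcal H_k\Big(z^t-\frac1m\sum_{i=1}^m\Gamma(a_i^\top z^t,\psi_i)\,a_i\Big).\tag{3}$$
Here $\mathcal H_k$ keeps the $k$ blocks of largest norm, and
$$\Gamma(u,\psi):=w(u,\psi)\,(u-\psi\,\mathrm{sgn}\,u),\qquad w(u,\psi):=\max\Big\{0.1,\frac{|u|}{|u|+0.6\psi}\Big\},$$
with $\mathrm{sgn}\,0=0$ and $0/0=0$.

**Definition 1.** The algorithm *succeeds* at $x$ if $\min_\pm\|z^t\pm x\|\le\frac12(0.9)^t\|x\|$ for all $t\ge0$. A signal is *flat* if it has exactly $k$ nonzero blocks, each of norm $k^{-1/2}$.

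Theorem 2 of [9] gives linear convergence from $t=0$, with initial relative error below one, for a fixed signal whose nonzero blocks have comparable norms. It requires $m\ge Ck^2B\log(mn)$. All the counterexamples below are flat, so they meet its hypothesis on the signal.

## III. Limits of Support Screening

### A. Screening by Block Marginals

The following intuition explains the scale $s^2$. The true coordinates raise the sum of their marginals by $2$. The centered sum over $s$ wrong coordinates is a quadratic form in $x$. At a fixed unit vector it has size $\sqrt{s/m}$, but its largest eigenvalue has size $s/\sqrt m$.

A bad signal must control every block score at once, and it depends on the matrix. Both difficulties are handled by drawing the signal first and biasing the matrix undetectably. This is the planting method from random constraint satisfaction [20], [21].

**Lemma 1.** *Let $\mathcal X$ be finite. For each $x\in\mathcal X$, let $\Lambda_x$ be a probability density relative to $\mathcal N(0,I_n)$. Under $\tilde{\mathbb P}$, draw $x$ uniformly from $\mathcal X$, and then draw the rows independently with density $\Lambda_x$. Suppose that, for independent uniform $x,x'$ and Gaussian $a$,*
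$$\mathbb E_{x,x'}\big(\mathbb E_a\Lambda_x(a)\Lambda_{x'}(a)\big)^m\le1+\epsilon^2.\tag{4}$$
*Then the law of $A$ under $\tilde{\mathbb P}$ is within total variation $\epsilon$ of its Gaussian law $\mathbb P$. Hence, for every event $\mathcal E$,*
$$\mathbb P\{\exists x\in\mathcal X:(A,x)\in\mathcal E\}\ge\tilde{\mathbb P}(\mathcal E)-\epsilon.$$

*Proof.* The density of $A$ is $Z=\mathbb E_x\prod_i\Lambda_x(a_i)$. The left side of (4) equals $\mathbb EZ^2$, so $\mathbb E|Z-1|\le\epsilon$. The event on the left of the last display depends only on $A$ and is implied by $\mathcal E$. ∎

**Theorem 1.**

*(a) Let $\epsilon\in(0,1)$, $N\ge k^2$, and $K\le m\le c_\epsilon K^2$. With probability at least $1-\epsilon$, there is a flat signal $x$ whose support is disjoint from $\hat{\mathcal S}$. In particular, $z^0$ is orthogonal to $x$.*

*(b) If $m\ge CK^2$, then with probability at least $1-e^{-K}$, CRAF succeeds at every nonzero $x\in\mathcal M_k$.*

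Part (a) concerns only the scores (1). It therefore holds for every choice of CRAF's other parameters, and for Block CoPRAM, which ranks the same scores. Part (b) needs no lower bound on the block norms.

For $B\ge\log N$ the threshold has order $s^2$. Ignoring the blocks altogether costs $O(s^2\log^2n)$, by part (b) with block length one. Thus the uniform gain from pooling is at most logarithmic.

### B. Refinement from a Wrong Support

Hard thresholding may change the support, so the refinement could in principle correct the screening. For long blocks it does not.

**Theorem 2.** *Let $\epsilon\in(0,1)$, $B\ge C_\epsilon\log N$, and*
$$C_\epsilon(s\log s+\log^4N)\le m\le c_\epsilon s^2.$$
*With probability at least $1-\epsilon$, there is a flat signal $x$ such that the supports of $z^t$ and $x$ are disjoint for all $0\le t\le e^{cB}$.*

### C. Screening by Arbitrary Rules

Let $g$ divide $B$, and split every block into groups $G$ of $g$ consecutive coordinates. A flat signal occupies $q:=s/g$ groups.

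**Definition 2.** Fix a measurable quantizer $Q:[0,\infty)\to\{1,\dots,R\}$. The *width-$g$ view* consists of the labels $Q(\psi_i)$ and the matrices $a_{i,G}a_{i,G}^\top$, for all rows $i$ and groups $G$. A *width-$g$ rule* is any measurable map from this view to a set of at most $\hat k$ blocks.

For $g=1$, the rule sees every $a_{ij}^2$. This covers diagonal screening from rounded magnitudes with any weights, row normalization, or pooling. The case $\hat k>k$ covers overestimated sparsity, which is tested numerically in [9].

**Theorem 3.** *Let $\epsilon\in(0,1)$, $q\ge C_\epsilon\log^5(2s)$, $R\le e^{q/16}$, and*
$$m\le c_\epsilon k^2B^2/g.$$
*Fix a width-$g$ rule and an integer $1\le j\le k$. With probability at least $1-\epsilon-k\hat k/(jN)$, there is a flat signal for which the rule selects fewer than $j$ true blocks.*

The last term is the Markov bound for guessing blocks at random. The theorem allows a number of bits per magnitude proportional to $q$. It does not cover unlimited precision, whereas Theorems 1 and 2 use exact magnitudes.

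A matching rule comes from using the matrix (2) already in the screening step. Replace (1) by
$$\zeta_b^{(g)}:=\sum_{G\subseteq\mathcal B_b}\lambda_1(Y_{GG}).\tag{5}$$

**Theorem 4.** *If $m\ge Ck^2B(B+\log N)/g$, then with probability at least $1-e^{-K}$, CRAF with the scores (5) succeeds at every nonzero $x\in\mathcal M_k$. On the same event, $\|x_{\hat{\mathcal S}}\|^2\ge0.9\|x\|^2$ for all these signals. For unit signals, this remains true if $\hat r$ is replaced by $1$ in $\mathcal I^\pm$.*

The last variant is a width-$g$ rule that only compares each $\psi_i^2$ with $1/2$. Suppose that $B\ge\log N$, $q\ge C\log^5(2s)$, and $R\le e^{q/16}$. Then order $k^2B^2/g$ measurements are necessary and sufficient for a width-$g$ rule with $\hat k=k$ to retain 90% of the energy of every unit signal with probability $2/3$. At $g=B$, the order $k^2B$ is restored, now uniformly.

## IV. Proofs

In the lower bounds, a failure probability of $C\epsilon$ suffices, since $\epsilon$ can be rescaled. Define
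$$\xi_j:=\frac1m\sum_i(a_i^\top x)^2(a_{ij}^2-1),\qquad\Sigma_b:=\sum_{j\in\mathcal B_b}\xi_j,$$
and write $\xi_b$ for the restriction of $\xi$ to block $b$. For fixed $x$ and Gaussian rows, $\mathbb E\xi_j=2x_j^2$. Expanding (1) gives
$$\zeta_b=B\hat r^4+2\hat r^2\Sigma_b+\|\xi_b\|^2.\tag{6}$$

Suppose that $x$ is a fixed unit vector, the rows are i.i.d. with density at most $2$ relative to the Gaussian, $p\ge2$, and $m\ge p^2$. Lemma 2 in the Appendix, with the Minkowski and Markov inequalities, shows that each block satisfies
$$|\Sigma_b-\mathbb E\Sigma_b|\le C\sqrt{\frac{p(B+p)}m},\qquad\|\xi_b-\mathbb E\xi_b\|^2\le\frac{CBp^2}m\tag{7}$$
with probability at least $1-2e^{-p}$.

Two standard facts will be used. The orthonormal Hermite polynomials satisfy $\mathbb Eh_d(t)h_{d'}(t')=\rho^d\mathbb 1_{d=d'}$ for jointly Gaussian standard variables of correlation $\rho$. Also, a sum $Z$ of independent signs, normalized to variance one, satisfies
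$$\mathbb Ee^{\lambda Z^2}\le(1-2\lambda)^{-1/2},\qquad0\le\lambda<1/2.\tag{8}$$

Finally, let $\mathcal F$ consist of the indicators of $\{a:|a^\top v|\ge1\}$ and $\{a:|a^\top v|\le1\}$, for $v\in\mathcal M_{3k}$. Put
$$E_f:=\frac1m\sum_if(a_i)(a_ia_i^\top-I)-\mathbb E\big[f(a)(aa^\top-I)\big],$$
with $a$ Gaussian. Call $A$ *$\eta$-regular* if, for all $f\in\mathcal F$ and $h\in\mathcal M_{3k}$,
$$\Big|\frac1m\sum_if(a_i)-\mathbb Ef\Big|\le\eta,\qquad|h^\top E_fh|\le\eta\|h\|^2.\tag{9}$$
Taking $f\equiv1$ gives the restricted isometry bound $|m^{-1}\|Ah\|^2-\|h\|^2|\le\eta\|h\|^2$. By Lemma 3, regularity holds with probability at least $1-\frac12e^{-K}$ when $m\ge C_\eta K$.

### A. Proof of Theorem 1(a)

It suffices to find disjoint sets $\mathcal S,\mathcal W$ of $k$ blocks, and a flat signal on $\mathcal S$, such that every block of $\mathcal W$ outscores every block of $\mathcal S$. Set $p:=2+\log(k/\epsilon)$ and $L:=\log N$. A large constant $C_\epsilon^*$ is chosen first, and $c_\epsilon$ afterwards.

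*1) Long blocks, $B\ge C_\epsilon^*L$.* Here $s\le m\le4c_\epsilon s^2$. Fix $\mathcal S$ and $\mathcal W$, and let $\mathcal X=\{\pm s^{-1/2}\}^{\mathcal S}$. Let $\nu_d$ be the median of $\chi_d^2$, and define
$$\Lambda_x(a):=1+\theta\,\phi(a^\top x)\,\mathrm{sgn}\big(\|a_{\mathcal W}\|^2-\nu_s\big),\tag{10}$$
where $\phi(t):=\mathrm{sgn}(t^2-\nu_1)$ and $\theta:=\frac\epsilon2\sqrt{s/m}$. This is a density bounded by $2$.

The function $\phi$ is even, centered, and of unit variance. Its Hermite expansion gives
$$1\le\mathbb E\Lambda_x\Lambda_{x'}\le1+\theta^2\langle x,x'\rangle^2.$$
By (8), the left side of (4) is at most $(1-\epsilon^2/2)^{-1/2}\le1+\epsilon^2$. Lemma 1 therefore lets us work under $\tilde{\mathbb P}$, conditionally on $x$.

The coordinates outside $\mathcal W$ remain jointly standard Gaussian. Thus $\tilde{\mathbb E}\xi_j=2x_j^2$ there, and $\hat r^2\ge1/2$ with probability at least $1-\epsilon$. For $b\in\mathcal W$, symmetry gives
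$$\tilde{\mathbb E}\Sigma_b=\frac\theta k\,\mathbb E|\chi_1^2-\nu_1|\;\mathbb E|\chi_s^2-\nu_s|\ge\frac{c\epsilon B}{\sqrt m}=:\Delta,$$
because $\mathbb E|\chi_s^2-\nu_s|\ge c\sqrt s$.

With probability at least $1-\epsilon$, (7) holds on all $2k$ blocks. Its two error terms and the number $1/k$ are all at most $\Delta/100$, provided that
$$B\ge C_\epsilon p,\qquad C_\epsilon p^4\le m\le4c_\epsilon s^2.\tag{11}$$
These conditions hold for large $C_\epsilon^*$, since $N\ge2k$ and $m\ge kB$. Therefore, for $b\in\mathcal W$ and $b'\in\mathcal S$,
$$\Sigma_b-\Sigma_{b'}\ge\Delta/2,\qquad\|\xi_{b'}\|^2\le\Delta/4.$$
By (6), $\zeta_b>\zeta_{b'}$.

*2) Short blocks, $B<C_\epsilon^*L$.* Here the signal is aligned with a single row. We have
$$1/c_\epsilon\le K\le(1+C_\epsilon^*)kL,\qquad k\le\sqrt N.$$
Decreasing $c_\epsilon$ therefore makes $L$ as large, and $\gamma:=\sqrt m/(kL)$ as small, as required.

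Put $u_j:=a_{1j}^2-1$, and let $j(b)$ be the first coordinate of block $b$. Call the block *typical* if its other coordinates satisfy $|\sum u_j|\le4\sqrt B$ and $\sum u_j^2\le8B$. This has probability at least $5/8$, independently of $a_{1,j(b)}$.

For large $L$, each of the events
$$a_{1,j(b)}^2\ge L/2,\qquad L/32\le a_{1,j(b)}^2\le L/16$$
has probability at least $2N^{-1/3}$. The expected number of typical blocks of each kind is thus at least $N^{2/3}\ge2k$. By Chebyshev's inequality, with probability at least $1-\epsilon$ there are $k$ of the first kind, forming $\mathcal W$, and $k$ of the second, forming $\mathcal S$.

Set $x_{j(b)}=k^{-1/2}\mathrm{sgn}\,a_{1,j(b)}$ for $b\in\mathcal S$, and let all other entries be zero. This flat signal depends only on $a_1$, and $\psi_1^2\ge kL/32$. With $\omega:=\psi_1^2/m$,
$$\Delta:=\omega L\ge\frac{L}{32\gamma\sqrt m}=\frac1{32\gamma^2k}.$$

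Write $\xi=\omega u+\xi'$, where $\xi'$ comes from the other rows. Condition on $a_1$ and apply (7) to those rows. We have $p,B\le C_\epsilon L$, and $p^4\le m-1$ because $m\ge kL$. So, with probability at least $1-C\epsilon$, we have $\hat r^2\ge1/2$ and
$$\Big|\sum_{j\in\mathcal B_b}\xi'_j\Big|+\|\xi'_b\|^2\le\frac{10}k+\frac{C_\epsilon L}{\sqrt m}\le\frac\Delta{100}$$
for all $b\in\mathcal S\cup\mathcal W$.

Since $\sqrt B/L$ is small, typicality now gives, for $b\in\mathcal W$ and $b'\in\mathcal S$,
$$\min\{\Sigma_b,\ \omega\|u_b\|\}\ge\Delta/3,\qquad\max\{\Sigma_{b'},\ \omega\|u_{b'}\|\}\le\Delta/12.$$
It follows that $\|\xi_b\|^2\ge\Delta^2/18-\Delta/100$ and $\|\xi_{b'}\|^2\le\Delta^2/72+\Delta/50$. By (6),
$$\zeta_b-\zeta_{b'}\ge\Delta/4-3\Delta/100>0.\qquad∎$$

### B. Proof of Theorem 1(b)

Let $x$ range over $1/4$-nets of the unit spheres of all $k$-block subspaces. For each set $\mathcal J$ of at most $k$ blocks, let $v$ be the indicator vector of $\mathcal J$ or a point in a $1/2$-net of the unit sphere of $\mathbb R^{\mathcal J}$. There are at most $e^{CK}$ pairs $(x,v)$.

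Apply Lemma 2 with $p$ a large multiple of $K$. With probability at least $1-\frac12e^{-K}$, every pair satisfies
$$\Big|\sum_jv_j(\xi_j-2x_j^2)\Big|\le CK/\sqrt m.$$
The sum is a quadratic form in $x$ and is linear in $v$, so the nets can be removed at the cost of a factor $4$. Hence, for any fixed $\eta\in(0,1/2)$ and $m\ge C_\eta K^2$, all unit $x\in\mathcal M_k$ and all $\mathcal J$ satisfy
$$\Big|\sum_{b\in\mathcal J}\Sigma_b-2\|x_{\mathcal J}\|^2\Big|\le\eta,\qquad\|\xi_{\mathcal J}\|\le\eta\ \text{ whenever }x_{\mathcal J}=0.$$
Assume also that $A$ is $\eta$-regular, so that $\hat r^2\ge1/2$.

Let $\mathcal S$ be a set of $k$ blocks containing the support. The sets $\mathcal S\setminus\hat{\mathcal S}$ and $\hat{\mathcal S}\setminus\mathcal S$ have equal size, and the total score of the first is at most that of the second. By (6),
$$2\hat r^2\big(2\|x_{\hat{\mathcal S}^c}\|^2-\eta\big)\le2\hat r^2\eta+\eta^2.$$
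Thus $\|x_{\hat{\mathcal S}^c}\|^2\le2\eta$. Lemma 4 and scale invariance finish the proof. ∎

### C. Proof of Theorem 2

Use the planted law (10), and condition on $x$. Take $p=2+\log(N/\epsilon)$, for which (11) holds by assumption. The long-block argument now applies to all $b'\notin\mathcal W$. Consequently, with probability at least $1-C\epsilon$,
$$\hat{\mathcal S}=\mathcal W,\qquad A\text{ is }\eta\text{-regular},\qquad\max_i\psi_i^2\le C_\epsilon\log s,\tag{12}$$
where $\eta=10^{-5}$. Regularity transfers from $\mathbb P$ to $\tilde{\mathbb P}$ by Lemma 1.

Define a sequence confined to $\mathcal W$. Let $y^0$ be a principal eigenvector of $Y_{\mathcal W\mathcal W}$, with norm $\hat r$ and a random sign. Set
$$y^{t+1}:=y^t-\frac1mA_{\mathcal W}^\top\Gamma^t,\qquad\Gamma_i^t:=\Gamma(a_{i,\mathcal W}^\top y^t,\psi_i).$$
The eigenvalue is almost surely simple, because $A_{\mathcal W}$ has a density given $\psi$ and $m\ge s$. The iteration is odd, so the initial sign does not affect supports. We show that CRAF follows this sequence.

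*1) The norm stays bounded above and below.* Put $u_i=a_{i,\mathcal W}^\top y^t$ and $w_i=w(u_i,\psi_i)\in[0.1,1]$. Then
$$y^{t+1}=(I-H)y^t+\frac1m\sum_iw_i\psi_i\,\mathrm{sgn}(u_i)\,a_{i,\mathcal W},\qquad H:=\frac1m\sum_iw_ia_{i,\mathcal W}a_{i,\mathcal W}^\top.$$
On (12), $0.05I\preceq H\preceq(1+\eta)I$, and the second term has norm at most $2$. Hence $\|y^{t+1}\|\le0.95\|y^t\|+2$. This gives $\|y^t\|\le40$ and $\|\Gamma^t\|\le42\sqrt m$ for all $t$.

By (9), each of the inequalities $\psi_i\ge1/4$ and $|u_i|\ge\|y^t\|/4$ holds on at least $3m/4$ rows. Both hold on at least $m/2$ rows. Taking the inner product of the recursion with $y^t/\|y^t\|$ gives, inductively,
$$\|y^{t+1}\|\ge\frac1{320}-40\eta\ge\frac1{400}.$$

*2) Every active block stays large.* The law of $(A_{\mathcal W},\psi)$ is invariant under $A_{\mathcal W}\mapsto A_{\mathcal W}O$ for orthogonal $O$. The confined sequence is equivariant, so each $y^t$ has a rotation-invariant law. By chi-square concentration, a given block has $\|y_b^t\|^2<\|y^t\|^2/(4k)$ with probability at most $2e^{-cB}$. Outside this event, and on (12),
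$$\|y_b^t\|\ge\frac1{800\sqrt k}.\tag{13}$$

*3) Every inactive block has a small gradient.* The density (10) depends only on $\psi_i$ and $a_{i,\mathcal W}$. Given $(A_{\mathcal W},\psi)$, the remaining part of row $i$ is therefore distributed as
$$\sigma_i\psi_ix+(I-xx^\top)v_i,$$
with independent uniform signs $\sigma_i$ and standard Gaussian vectors $v_i$. Given also the initial sign, the vectors $\Gamma^t$ are fixed.

For $b\notin\mathcal W$, Hoeffding's inequality and Gaussian concentration give, with probability at least $1-3e^{-B}$,
$$\frac1m\|A_b^\top\Gamma^t\|\le\frac{C\sqrt B\,\|\Gamma^t\|}m\Big(1+\frac{\max_i\psi_i}{\sqrt k}\Big).$$
On (12), the right side is at most $C_\epsilon k^{-1/2}\sqrt{s\log s/m}$. By the assumed lower bound on $m$, this is strictly smaller than the right side of (13).

Take a union bound over all blocks and all $t\le e^{c'B}+1$, with $c'$ a small absolute constant. Since $B\ge C_\epsilon\log N$, this costs at most $\epsilon$. At each of these steps $\mathcal H_k$ keeps exactly $\mathcal W$, so $z^t=\pm y^t$ by induction. Lemma 1 completes the proof. ∎

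### D. Proof of Theorem 3

The planted density is now chosen to erase the dependence between the labels and the rest of the view.

Fix a set $\mathcal S$ of $k$ blocks, and take $x\in\mathcal X=\{\pm s^{-1/2}\}^{\mathcal S}$. For one Gaussian row $a$, the numbers $y_G:=\sqrt q\,a_G^\top x_G$, for $G\subseteq\mathcal S$, form a standard Gaussian vector $y\in\mathbb R^q$. Put
$$t:=a^\top x=q^{-1/2}\sum_Gy_G,\qquad\ell:=Q(|t|).$$
Let $|y|$ be the vector of absolute values. Discard labels of probability zero, and define
$$\pi_l:=\mathbb P(\ell=l),\qquad\pi_l(y):=\mathbb P\big(\ell=l\,\big|\,|y|\big),\qquad D:=\frac{\pi_l(y)}{\pi_l}-1.$$
Under $\mathbb Q$, draw $l$ from $(\pi_l)$ independently of $y$. Let $\sigma$ be uniform on $\{\pm1\}^q$, and let $\bar\sigma$ be the average of its entries.

*1) The dependence is weak.* We claim that
$$\mathbb E_{\mathbb Q}D^2\le C/q,\qquad\mathbb Q(|D|>1/2)\le\epsilon/m.\tag{14}$$

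Expand $\mathbb 1_{\ell=l}/\pi_l$ in Hermite polynomials of $t$, and condition on $|y|$. This gives
$$D=\sum_{d\ge2,\ d\text{ even}}c_d(l)H_d(y),$$
where
$$c_d(l):=\mathbb E[h_d(t)\mid\ell=l],\qquad H_d(y):=\mathbb E_\sigma h_d(\sigma^\top y/\sqrt q).$$
The $H_d$ are orthogonal, with $\mathbb EH_d^2=\mathbb E\bar\sigma^d\le(d/q)^{d/2}$. Jensen's inequality gives $\mathbb Ec_d^2\le1$, and Parseval's identity gives $\sum_d\mathbb Ec_d^2\le R$.

Since $\mathbb P(|\bar\sigma|>1/2)\le2e^{-q/8}$, every integer $p\ge2$ satisfies
$$\mathbb E_{\mathbb Q}\Big(\sum_{d\ge p}c_dH_d\Big)^2\le2\,\mathbb E\big[|\bar\sigma|^p\mathbb 1_{|\bar\sigma|\le1/2}\big]+2e^{-q/16}.\tag{15}$$
The case $p=2$ proves the first claim.

For the second, take $p=\lceil\log_2(200s^2/\epsilon)\rceil$. Gaussian hypercontractivity states that $\|F\|_{L^p}\le(p-1)^{d/2}\|F\|_{L^2}$ for polynomials of degree $d$ [22]. Apply it to $H_d$ and $h_d$, and use $\|c_d\|_{L^p}\le\|h_d\|_{L^p}$. The assumption on $q$ gives
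$$\Big\|\sum_{2\le d<p}c_dH_d\Big\|_{L^p}\le\sum_{d\ge2}(p^5/q)^{d/4}\le\frac18.$$
Together with (15) and Markov's inequality, this yields
$$\mathbb Q(|D|>1/2)\le33\cdot2^{-p}+32e^{-q/16}\le\epsilon/s^2\le\epsilon/m.$$

*2) A bounded density removes the dependence.* Define
$$\lambda_l(y):=\min\Big\{2,\frac{\pi_l}{\pi_l(y)}\Big\},\qquad\delta(y):=\sum_l\big(\pi_l-2\pi_l(y)\big)_+,$$
and set $\Lambda_x(a):=\Lambda(y):=\lambda_\ell(y)+\delta(y)$. Then $0\le\Lambda\le3$ and $\mathbb E[\Lambda\mid|y|]=1$.

Checking the cases $D\ge-1/2$ and $D<-1/2$ shows that $\pi_l(y)(\lambda_l-1)^2\le2\pi_lD^2$. Adding $\delta(y)$ does not change the conditional variance given $|y|$. Hence (14) gives
$$\mathbb E(\Lambda-1)^2\le C/q,\qquad\mathbb E\delta\le\epsilon/m.\tag{16}$$

Given all the matrices $a_Ga_G^\top$ of a Gaussian row, $|y|$ is determined and the signs of $y$ are uniform. So the density $\Lambda_x$ leaves the joint law of these matrices unchanged. Given them, the label $l$ now has probability at least $\min\{2\pi_l(y),\pi_l\}$. The conditional law of the label is therefore within total variation $\delta(y)$ of $(\pi_l)$.

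Summing over the rows, *the planted view is within total variation $\epsilon$ of one fixed law, which depends on neither $x$ nor $\mathcal S$.* It remains to verify (4).

*3) Reduction to symmetric polynomials.* For independent $x,x'$, the correlations $\rho_G:=q\,x_G^\top x'_G$ are independent averages of $g$ signs. The multivariate Hermite expansion of $\Lambda$ gives
$$\mathbb E_a\Lambda_x\Lambda_{x'}=\sum_\alpha\hat\Lambda_\alpha^2\rho^\alpha.$$
Expand its $m$th power. A monomial in $\rho$ has mean zero unless all its exponents are even. In that case, lowering the exponents by even amounts cannot decrease its mean. We may therefore replace every $\alpha$ by its parity vector.

For a set $U$ of groups and a function $F$, let $F_U(y):=\mathbb E_\sigma[\sigma^UF(\sigma\circ y)]$. Here $\sigma^U=\prod_{G\in U}\sigma_G$, and $\circ$ is the entrywise product. This is the orthogonal projection onto the Hermite terms that are odd exactly on $U$.

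The function $\Lambda$ is even and permutation symmetric, and $\Lambda_\emptyset=1$. Therefore the left side of (4) is at most
$$\mathbb E\Big(1+\sum_{d\ge2}\omega_d\Pi_d\Big)^m\le\mathbb E\exp\Big(m\sum_{d\ge2}\omega_d\Pi_d\Big),\tag{17}$$
where
$$\omega_d:=\sum_{|U|=d}\mathbb E\Lambda_U^2,\qquad\Pi_d:=\binom qd^{-1}\sum_{|U|=d}\rho^U.$$
The base in (17) is nonnegative, since $|\Pi_d|\le1$ and $\sum_{d\ge2}\omega_d\le C/q\le1$ by (16).

*4) Degrees above $3q/4$.* Let $F^l:=\mathbb 1_{\ell=l}=\sum_{r\text{ even}}\hat F^l_rh_r(t)$. Both $\lambda_l$ and $\delta$ are invariant under sign changes. Cauchy–Schwarz gives
$$\mathbb E\Lambda_U^2\le9R\sum_l\mathbb E(F^l_U)^2=9R\sum_{l,r}(\hat F_r^l)^2\,\mathbb E[\sigma^U\bar\sigma^r].$$
The last expectation is the probability that $U$ is the set of indices hit an odd number of times in $r$ uniform draws. The size of this set is an Ehrenfest chain started at zero.

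Start a second chain from $\mathrm{Bin}(q,1/2)$ conditioned to be even, a law that is preserved at even times. The two chains cannot cross without meeting, so the second stochastically dominates the first. At even times, the first thus exceeds $3q/4$ with probability at most $2e^{-q/8}$. Since $\sum_{l,r}(\hat F_r^l)^2=1$,
$$\sum_{d>3q/4}\omega_d\le18e^{-q/16}.$$

Write $m\sum_{2\le d\le3q/4}\omega_d=\gamma s$, so that $\gamma\le Cm/(qs)\le Cc_\epsilon$. By convexity, (17) is at most
$$\exp\big(18me^{-q/16}\big)\max_{2\le d\le3q/4}\mathbb Ee^{\gamma s\Pi_d}.\tag{18}$$

*5) Degrees $2\le d\le q/400$.* We use a bound on elementary symmetric polynomials of the kind studied in [23], [24]. Let $\bar\rho$ be the average of the $\rho_G$. For complex $z$,
$$\Big|\prod_G(1+z\rho_G)\Big|\le\exp\big(q|\bar\rho||z|+\|\rho\|^2|z|^2/2\big).$$
For $\rho\ne0$, apply Cauchy's estimate on the circle $1/|z|=q|\bar\rho|/d+\|\rho\|/\sqrt d$. With $\binom qd\ge(q/d)^d$, this gives
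$$|\Pi_d|\le\big(5|\bar\rho|+5\sqrt d\,\|\rho\|/q\big)^d.$$
If $|\bar\rho|\le1/20$, the base is at most $1/2$, and the right side is at most $2^{2-d}$ times the square of the base. Otherwise, use $|\Pi_d|\le1$. In both cases,
$$s|\Pi_d|\le400\Big(s\bar\rho^2+\frac1q\sum_Gg\rho_G^2\Big).$$
Both $\sqrt s\,\bar\rho$ and $\sqrt g\,\rho_G$ are normalized sums of signs. Convexity and (8) yield
$$\mathbb Ee^{\gamma s\Pi_d}\le(1-1600\gamma)^{-1/2}.$$

*6) Degrees $q/400<d\le3q/4$.* Orthogonality gives $\mathbb E\Pi_d^2\le\binom qd^{-1}\le2^{-q/400}$. Maclaurin's inequality gives $|\Pi_d|\le\|\rho\|^2/q$. Using $e^z\le1+|z|e^{|z|}$, Cauchy–Schwarz, and (8),
$$\mathbb Ee^{\gamma s\Pi_d}\le1+s\,2^{-q/800}(1-4\gamma)^{-q/4}.$$

For small $c_\epsilon$ and $q\ge C_\epsilon\log^5(2s)$, the last two steps bound (18) by $1+\epsilon^2$. This proves (4).

*7) Conclusion.* Now draw $\mathcal S$ uniformly as well. The law of $A$ is a mixture of laws within $\epsilon$ of the Gaussian, so it is within $\epsilon$ of the Gaussian. By step 2, the pair formed by the view and $\mathcal S$ is within $\epsilon$ of an independent pair.

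Under independence, the rule selects at most $k\hat k/N$ true blocks on average. It therefore selects $j$ or more with probability at most $k\hat k/(jN)$. Transfer to $\mathbb P$ as in Lemma 1. ∎

### E. Proof of Theorem 4

Fix a set $\mathcal J$ of $k$ blocks. For each of its $q$ groups, choose a sign $\sigma_G$ and a point $u_G$ in a $1/4$-net of the unit sphere of $\mathbb R^G$. Including the choice of $\mathcal J$, there are at most $N^k2^q9^s\le e^{CK}$ possibilities.

Apply Lemma 3 to each function
$$X(a)=\sum_{G\subseteq\mathcal J}\sigma_G\big((a_G^\top u_G)^2-1\big).$$
For $m\ge C_\eta qK$, with probability at least $1-e^{-K}$, the matrix $A$ is $\eta$-regular and
$$\sum_{G\subseteq\mathcal J}\|(E_f)_{GG}\|\le2\eta\qquad\text{for all }f\in\mathcal F\text{ and all }\mathcal J.$$

Let $x\in\mathcal M_k$ be a unit vector, supported in a set $\mathcal S$ of $k$ blocks. By convexity, the same bound holds for the matrix $E$ in (19) below. By (19) and Weyl's inequality, after a common increasing affine change, the score (5) differs from $\kappa\|x_b\|^2$ by at most $\sum_{G\subseteq\mathcal B_b}\|E_{GG}\|$.

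Comparing the total scores on $\mathcal S\setminus\hat{\mathcal S}$ and $\hat{\mathcal S}\setminus\mathcal S$ gives $\kappa\|x_{\hat{\mathcal S}^c}\|^2\le4\eta$. Since $\kappa\ge1/3$, Lemma 4 applies with $\eta=\eta_0/12$. The argument uses only that the magnitude threshold lies in $[1/2,1]$, so it also covers the fixed threshold $1/\sqrt2$. ∎

## V. Concluding Remarks

Pooling diagonal statistics over blocks saves a factor $B$ for a fixed signal, but at most logarithmic factors when all signals must be served. Under the assumptions of Theorem 3, and for $B\ge\log N$, the saving available to a screening rule is of order its width $g$.

Three questions remain open. The first is whether the refinement can escape a wrong support when $B\ll\log N$. The second is whether Theorem 3 holds for fewer than $\log^5(2s)$ groups. The third is the sharp constant in Theorem 1.

## Appendix: Supporting Lemmas

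The first lemma follows from a moment inequality of Latała.

**Lemma 2.** *Let $x$ be a fixed unit vector, and let the rows be i.i.d. with density at most $2$ relative to $\mathcal N(0,I_n)$. For $v\in[-1,1]^n$, $p\ge2$, and $m\ge p^2$,*
$$\|\langle v,\xi-\mathbb E\xi\rangle\|_{L^p}\le C\sqrt{p(\|v\|^2+p)/m}.$$

*Proof.* Let $X=(a^\top x)^2\sum_jv_j(a_j^2-1)$ and $V=\sqrt{\|v\|^2+p}$. Cauchy–Schwarz and Bernstein's inequality give
$$\|X\|_{L^r}\le Cr(\sqrt r\,\|v\|+r)\le Cr^{3/2}V,\qquad2\le r\le p.$$
For i.i.d. symmetric variables $Z_i$ and $m\ge p\ge2$, Latała [25] proved that
$$\Big\|\sum_{i=1}^mZ_i\Big\|_{L^p}\le C\sup_{2\le r\le p}\frac pr\Big(\frac mp\Big)^{1/r}\|Z_1\|_{L^r}.$$
Since $m/p\ge r$, we have $\sqrt r\,(m/p)^{1/r}\le r^{1/r}\sqrt{m/p}\le2\sqrt{m/p}$. After symmetrization, the centered sum of $m$ copies of $X$ has $L^p$ norm at most $CV\sqrt{pm}$. ∎

The next lemma uses standard empirical process tools [26], [27].

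**Lemma 3.** *Let $\eta\in(0,1)$. Let $X(a)=\sum_{l=1}^d\pm((a^\top u_l)^2-1)$, with fixed signs and orthonormal $u_l$, or let $X\equiv1$ and $d=1$. If the rows are Gaussian and $m\ge C_\eta dK$, then*
$$\mathbb P\Big\{\sup_{f\in\mathcal F}\Big|\frac1m\sum_if(a_i)X(a_i)-\mathbb EfX\Big|>\eta\Big\}\le Ce^{-c_\eta m/d}.$$
*Moreover, if $m\ge C_\eta K$, then $A$ is $\eta$-regular with probability at least $1-\frac12e^{-K}$.*

*Proof.* Counting the faces of a hyperplane arrangement shows that $\mathcal F$ produces at most $2N^{3k}(Cr/s)^{3s}$ patterns on $r\ge3s$ points. Its VC dimension is thus at most $CK$. Hence its $\delta$-covering numbers, for $0<\delta<1$, are at most $(2/\delta)^{CK}$ in $L^2$ of any probability measure.

Bernstein's inequality gives $\mathbb P(|X|>y)\le2\exp(-c\min\{y^2/d,y\})$. Split $X=X'+X''$, where $X''=X\mathbb 1_{|X|>Md}$. For a large $M=M(\eta)$, we have $\mathbb Ee^{c|X''|/2}\le e^{c\eta/16}$. It follows that $\mathbb E|X''|\le\eta/8$, and that $m^{-1}\sum_i|X''(a_i)|\le\eta/4$ except with probability $e^{-c\eta m/16}$.

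The variable $X'$ has sub-Gaussian norm at most $C\sqrt{Md}$. So $V^2:=\sum_iX'(a_i)^2\le CMdm$ except with probability $e^{-m}$. Since $m\ge C_\eta d$, symmetrization bounds the probability of a uniform deviation above $\eta/2$ for $fX'$ by
$$4\,\mathbb P\Big\{\sup_f\Big|\sum_i\sigma_if(a_i)X'(a_i)\Big|>\eta m/8\Big\},$$
with independent signs $\sigma_i$.

Condition on the rows, and use the covering bound for the measure with masses $X'(a_i)^2/V^2$. Dudley's tail bound makes the supremum at most $CV\sqrt{K+u}$ except with probability $2e^{-u}$. Taking $u=c_\eta m/d$ proves the first assertion.

For the second, apply the first to $X\equiv1$ and to $X=(a^\top h)^2-1$. Here $h$ ranges over $1/4$-nets of the unit spheres of the subspaces forming $\mathcal M_{3k}$, which have $e^{CK}$ points in total. ∎

The last lemma is deterministic. It follows the usual analysis of hard thresholding [7], [9], [11], adapted to the default weights of CRAF.

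**Lemma 4.** *There is an absolute $\eta_0\in(0,0.01)$ such that the following holds whenever $A$ is $\eta_0$-regular and $x\in\mathcal M_k$ is a unit vector. First,*
$$Y=-2I+\beta(\kappa xx^\top+E),\qquad\beta>0,\quad\kappa\ge1/3,\tag{19}$$
*where $E$ is a convex combination of $E_{f^+}$ and $-E_{f^-}$ for some $f^\pm\in\mathcal F$. Second, the spectral and refinement steps succeed at $x$ from any set $\hat{\mathcal S}$ of $k$ blocks with $\|x_{\hat{\mathcal S}^c}\|^2\le\eta_0$.*

*Proof.* Regularity gives $|\hat r^2-1|\le\eta_0$, so the threshold $\tau=\hat r/\sqrt2$ lies in $[1/2,1]$. Let $f^+$ and $f^-$ indicate $|a^\top x|\ge\tau$ and $|a^\top x|\le\tau$. Both sets $\mathcal I^\pm$ are nonempty by (9). Gaussian integration gives
$$\mathbb E\big[f^\pm(aa^\top-I)\big]=\pm\kappa xx^\top,\qquad\kappa=\sqrt{2/\pi}\,\tau e^{-\tau^2/2}\ge1/3.$$
This proves (19), with $\beta=m/|\mathcal I^+|+3m/|\mathcal I^-|$.

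Comparing Rayleigh quotients on $\hat{\mathcal S}$ gives $\langle z^0/\hat r,x\rangle^2\ge1-7\eta_0$. After a choice of sign, $\|z^0-x\|\le\eta_0+\sqrt{14\eta_0}$. For a small absolute $\alpha\le1/2$, fixed below, choose $\eta_0$ so that this is at most $\alpha^3$.

Suppose that $h=z^t-x$ satisfies $0<\|h\|\le\alpha^3$. (The case $h=0$ is a fixed point.) Put
$$r_i:=\Gamma(a_i^\top z^t,\psi_i)-\tfrac58a_i^\top h.$$
We always have $|r_i|\le2|a_i^\top h|$.

If $\psi_i>\alpha$ and $|a_i^\top h|<\|h\|/\alpha$, then $|a_i^\top h|\le\alpha\psi_i$. On such a row the estimated sign is correct and the weight is within $\alpha$ of $5/8$. Hence $|r_i|\le\alpha|a_i^\top h|$.

The two kinds of remaining rows are described by members of $\mathcal F$. By (9), their contributions to $m^{-1}\sum_i(a_i^\top h)^2$ are at most $(\sqrt{3\alpha}+2\eta_0)\|h\|^2$ and $(3\alpha^2+2\eta_0)\|h\|^2$. Choosing $\alpha$ and then $\eta_0$ small gives $\|r\|\le0.02\sqrt m\,\|h\|$.

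Let $\Omega$ be the union of the block supports of $x$, $z^t$, and $z^{t+1}$. The best approximation property of $\mathcal H_k$ and the restricted isometry bound yield
$$\begin{aligned}\|z^{t+1}-x\|&\le2\Big\|\Big(h-\frac5{8m}A^\top Ah-\frac1mA^\top r\Big)_\Omega\Big\|\\&\le2\Big(\frac38+\eta_0+0.02\sqrt{1+\eta_0}\Big)\|h\|\le0.9\|h\|.\end{aligned}$$
Induction completes the proof. ∎
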